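# A Short Proof of Consistency for SigClust with Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A clustering algorithm returns groups whether or not the population has any, so its output calls for a significance test. Shen, Bhamidi, and Liu (2024) apply the SigClust test to a multidimensional scaling (MDS) embedding. Their main theoretical result is that the $p$-value tends to zero under a sufficiently separated high-dimensional Gaussian mixture, and they reach it through an entrywise eigenvector bound. We give a short, self-contained proof that needs no such bound. The cluster index measures the distance to the set of two-valued vectors, and the MDS embedding is exactly a two-valued vector plus projected noise. The triangle inequality and one Gaussian integral then control the index. The argument treats both dimensional regimes at once, covers percentile and fitted $p$-values, and weakens the signal-to-noise condition. We also give short proofs of the convergence of the cluster index and of the validity of the test under the null.

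**KEYWORDS**
Cluster index; Gaussian mixture; High-dimensional data; Monte Carlo test; Principal component analysis

## 1. Introduction

Clustering is often the first analysis applied to unlabeled data. Since even a Gaussian sample can be cut into two groups with very different means, the groups found must be compared with what a single population would produce. For univariate data, Engelman and Hartigan (1969) based such a comparison on the optimal split into two groups, and Hartigan (1978) developed its asymptotic theory.

For high-dimensional data, Liu et al. (2008) introduced SigClust, which compares the 2-means cluster index of the data with the indices of simulated Gaussian samples. Huang et al. (2015) refined the covariance estimate used in the simulation. Chakravarti, Balakrishnan, and Wasserman (2019) studied the power of the test and identified alternatives against which it is weak.

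Shen, Bhamidi, and Liu (2024), henceforth SBL, proposed running SigClust on an MDS embedding. Their main theorem, stated in two parts as their Theorems 3.5 and 3.6, concerns a one-dimensional embedding of $n$ observations from a two-component Gaussian mixture in $\mathbb R^d$. It says that the $p$-value tends to zero if the signal-to-noise ratio (SNR) grows faster than $\log n$ when $d=O(n\log n)$, or faster than $d/n$ when $d=\Omega(n\log n)$. Their route passes through an entrywise bound on the leading eigenvector, adapted from Little, Xie, and Sun (2022), which is strong enough to recover every label. See Zeng et al. (2026) for a recent review of such recovery results. For the limit of the cluster index, SBL invoke the central limit theorem for $k$-means centers of Pollard (1982a).

This article proves the theorem without either tool, under the single weaker condition $\mathrm{SNR}\ge150(1+d/n)$. We show that the observed index is at most $1/25$ with high probability, while the simulated indices converge to a constant that is at least $1/20$. Neither step estimates an eigenvector, a label, or a cluster center. We know of no earlier proof other than that of SBL. Our comparison refers to the chain of results printed in their article, as we have not consulted its supplement.

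The ingredients have precedents. Controlling a spectral embedding by the operator norm of the noise is standard, and the identity in our Lemma 3.3 is of the kind that underlies the perturbation bound of Wedin (1972). The closest clustering result is Proposition 2.1 of Löffler, Zhang, and Zhou (2021), which bounds the misclustering rate under an SNR condition of the same order $1+d/n$. Our proof of the classical Gaussian norm bound uses the Gaussian averaging device of Hsu, Kakade, and Zhang (2012). Liu, Power, and Chen (2025) bound operator norms by a related average over spheres. Continuity of the $k$-means objective in the quadratic Wasserstein distance, which we use in quantile form, goes back to Pollard (1982b). Our contribution is to apply these ideas directly to the test statistic, where each takes a few lines.

Section 2 describes the model and the test. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix, where Sections A.1–A.3 form the complete proof of the main theorem.

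## 2. Methodology

We recall the procedure of SBL in the setting of their theory: Euclidean distances, embedding dimension $r=1$, and exact minimization of the 2-means objective.

### 2.1. Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix. Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector and $\mathbf J=\mathbf I_n-\mathbf 1\mathbf 1^T/n$ the orthogonal projection onto $\mathbf 1^\perp$. Let $\mathcal T$ be the set of vectors in $\mathbb R^n$ whose coordinates take at most two distinct values. Throughout, $n\ge3$, limits are taken as $n\to\infty$, and the parameters of the Gaussian model may depend on $n$.

### 2.2. Multidimensional Scaling

Let $\mathbf X\in\mathbb R^{n\times d}$ have the observations as rows, and let $\mathbf D^{(2)}$ contain their squared pairwise distances. Classical MDS forms
$$\mathbf B=-\tfrac12\mathbf J\mathbf D^{(2)}\mathbf J=(\mathbf{JX})(\mathbf{JX})^T.$$
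The embedding $\mathbf Y\in\mathbb R^n$ is a leading unit eigenvector of $\mathbf B$ times the square root of its eigenvalue. By the singular value decomposition, there is a unit vector $\mathbf v\in\mathbb R^d$ with
$$\mathbf Y=\mathbf{JXv},\qquad \|\mathbf Y\|=\|\mathbf{JX}\|.\tag{1}$$

### 2.3. Problem Formulation

The observations are iid from $\frac12N_d(\boldsymbol\mu,\boldsymbol\Sigma)+\frac12N_d(-\boldsymbol\mu,\boldsymbol\Sigma)$, and the hypotheses are $H_0:\boldsymbol\mu=\mathbf 0$ and $H_1:\boldsymbol\mu\ne\mathbf 0$. Equivalently,
$$\mathbf X=\boldsymbol\ell\boldsymbol\mu^T+\mathbf E,\qquad \mathbf E=\mathbf G\boldsymbol\Sigma^{1/2},$$
where $\boldsymbol\ell$ is uniform on $\{-1,1\}^n$ and $\mathbf G$ is an independent $n\times d$ matrix of iid $N(0,1)$ entries. With $\lambda_{\max}=\|\boldsymbol\Sigma\|>0$, put $\mathrm{SNR}=\|\boldsymbol\mu\|^2/\lambda_{\max}$.

The cluster index of a nonconstant $\mathbf y\in\mathbb R^n$ is its optimal within-cluster sum of squares divided by its total sum of squares:
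$$CI_2(\mathbf y)=\frac{\min_{a,b}\sum_i\min\{(y_i-a)^2,(y_i-b)^2\}}{\sum_i(y_i-\bar y)^2}=\frac{\operatorname{dist}(\mathbf y,\mathcal T)^2}{\|\mathbf{Jy}\|^2}.\tag{2}$$
It lies in $[0,1]$ and is unchanged when $\mathbf y$ is replaced by $a\mathbf y+b\mathbf 1$ with $a\ne0$.

### 2.4. MDS-based SigClust

The test draws $N\ge2$ Gaussian samples of size $n$, with variance estimated from $\mathbf Y$, and computes their cluster indices $T_1,\dots,T_N$. The variance cancels in (2). Hence the $T_j$ are iid copies of $CI_2(\mathbf g)$, where $\mathbf g\sim N_n(\mathbf 0,\mathbf I_n)$, and they are independent of the data. The $p$-value is
$$p=\nu\big((-\infty,CI_2(\mathbf Y))\big).$$
For the *percentile* $p$-value, $\nu$ is the empirical distribution of the $T_j$. For the *fitted* $p$-value, $\nu$ is the Gaussian distribution with their sample mean $\bar T$ and sample variance $s^2$.

The number $N$ may depend on $n$. We also allow $N=\infty$, in which case $\nu$ is the exact law of $T_1$, or the Gaussian law with the same mean and variance. For $r=1$, the modified procedure of SBL coincides with this one.

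## 3. Theoretical Properties

We start with the limit of the cluster index, which describes the simulated samples. For a real random variable $X\sim F$, define
$$W(F)=\inf_{a,b}\mathbb E\min\{(X-a)^2,(X-b)^2\}.$$

**Theorem 3.1 (Limit of the index).** *Let $x_1,x_2,\dots$ be iid from $F$, with $0<\operatorname{var}(X)<\infty$. Then*
$$CI_2(x_1,\dots,x_n)\xrightarrow{a.s.}W(F)/\operatorname{var}(X).$$
*For $F=N(0,1)$, the limit $\kappa$ satisfies $\kappa\ge1/20$.*

*Remark 1.* Suppose that $\mathbb EX=0$ and that the optimal centers are symmetric about zero. Then
$$W(F)=\min_{c\ge0}\mathbb E(|X|-c)^2=\mathbb EX^2-(\mathbb E|X|)^2.$$
This gives Theorem 3.1 of SBL without their density and uniqueness assumptions. The value $\kappa=1-2/\pi$ is well known, but we do not need it.

The next result concerns $H_0$. It contains Theorem 3.2 of SBL and is not used in the analysis of power.

**Theorem 3.2 (Null distribution).** *Under $H_0$, for all $n$, $d$, and $\boldsymbol\Sigma\neq\mathbf 0$, the percentile $p$-value is exactly uniform on $\{0,1/N,\dots,1\}$, or on $[0,1]$ if $N=\infty$. As $n,N\to\infty$, both $p$-values converge in distribution to $U[0,1]$.*

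Under $H_1$ we use two lemmas. The first is deterministic and takes the place of the entrywise eigenvector analysis. The second bounds the noise.

**Lemma 3.3.** *Let $\mathbf X=\boldsymbol\ell\boldsymbol\mu^T+\mathbf E$, where $\boldsymbol\ell\in\{-1,1\}^n$ and $\|\mathbf E\|<\|\mathbf J\boldsymbol\ell\|\,\|\boldsymbol\mu\|$. Then*
$$\sqrt{CI_2(\mathbf Y)}\le\frac{\|\mathbf E\|}{\|\mathbf J\boldsymbol\ell\|\,\|\boldsymbol\mu\|-\|\mathbf E\|}.$$

**Lemma 3.4.** *An $n\times d$ matrix $\mathbf G$ of iid $N(0,1)$ entries satisfies*
$$\mathbb P\big(\|\mathbf G\|>2\sqrt{n+d}\big)\le(2/e)^{(n+d)/2}.$$

Together they place the observed index below $\kappa$, which yields the main theorem.

**Theorem 3.5 (Consistency).** *Suppose that $\mathrm{SNR}\ge150(1+d/n)$ for all large $n$. Then the percentile and fitted $p$-values both converge to $0$ in probability, for arbitrary sequences $d\ge1$ and $2\le N\le\infty$.*

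**Corollary 3.6 (Theorems 3.5 and 3.6 of SBL).** *Both $p$-values converge to $0$ in probability in each of the following cases:*

*(a) $d=O(n\log n)$ and $\mathrm{SNR}/\log n\to\infty$;*

*(b) $d=\Omega(n\log n)$ and $\mathrm{SNR}/(d/n)\to\infty$.*

*Remark 2.* When $d=O(n)$, Theorem 3.5 asks only that the SNR exceed a constant, whereas case (a) asks that it grow faster than $\log n$.

*Remark 3.* The labels enter the proof only through $\|\mathbf J\boldsymbol\ell\|^2=4n_1n_2/n$, where $n_1$ and $n_2$ are the group sizes. For nonrandom and possibly unbalanced groups, the same proof works whenever $n_1n_2\,\mathrm{SNR}\ge36n(n+d)$.

## 4. Discussion

The cluster index is a ratio of sums of squares, so consistency of the test requires only Euclidean control of the embedding. Recovering every label is a harder problem. We have not reproved the entrywise statements of SBL (their Lemma 3.3 and Corollary 3.4), because the conclusions about the test do not need them.

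The constant 150 was chosen for easy arithmetic, and we do not claim that the order $1+d/n$ is optimal when $d$ is much larger than $n$. Like the theory of SBL, our results are confined to Euclidean distances and $r=1$. For $r>1$, the estimated covariance no longer cancels from the simulated indices, and the calibration needs a further argument.

## Appendix: Proofs

### A.1. Proof of Theorem 3.1

Let $F_n$ be the empirical distribution, and let $q_n,q\in L^2(0,1)$ be the quantile functions of $F_n$ and $F$. By the strong law of large numbers, almost surely $F_n\to F$ weakly and the first two moments converge. We work on this event.

Weak convergence gives $q_n\to q$ almost everywhere, and convergence of second moments gives $\int q_n^2\to\int q^2$. Fatou's lemma, applied to $2q_n^2+2q^2-(q_n-q)^2\ge0$, then shows that $\|q_n-q\|_{L^2}\to0$.

Put $\rho_{a,b}(x)=\min\{|x-a|,|x-b|\}$. Then $\sqrt{W(F)}=\inf_{a,b}\|\rho_{a,b}\circ q\|_{L^2}$, and likewise for $F_n$. Every $\rho_{a,b}$ is 1-Lipschitz, so
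$$\big|\sqrt{W(F_n)}-\sqrt{W(F)}\big|\le\|q_n-q\|_{L^2}\to0.$$
The cluster index is $W(F_n)$ divided by the variance of $F_n$, which proves the convergence.

The set $\{\rho_{a,b}\le1/2\}$ has length at most 2, so its $N(0,1)$ probability is at most $2/\sqrt{2\pi}<4/5$. Hence $\kappa\ge\frac14\cdot\frac15=\frac1{20}$. ∎

### A.2. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* By (1),
$$\mathbf Y=(\boldsymbol\mu^T\mathbf v)\,\mathbf J\boldsymbol\ell+\mathbf{JEv}.$$
The first term belongs to $\mathcal T$, so $\operatorname{dist}(\mathbf Y,\mathcal T)\le\|\mathbf E\|$. By (1) and the triangle inequality,
$$\|\mathbf{JY}\|=\|\mathbf Y\|=\|\mathbf{JX}\|\ge\|\mathbf J\boldsymbol\ell\|\,\|\boldsymbol\mu\|-\|\mathbf E\|.$$
Substitute both bounds in (2). ∎

*Proof of Lemma 3.4.* Let $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^d$ be standard Gaussian vectors, independent of each other and of $\mathbf G$. Given $\mathbf G$, choose a unit vector $\mathbf w$ with $\|\mathbf{Gw}\|=\|\mathbf G\|$. Then $\|\mathbf G^T\mathbf g\|\ge\mathbf g^T\mathbf{Gw}$, and the right side has law $N(0,\|\mathbf G\|^2)$. Given $\mathbf g$ instead, $\mathbf G^T\mathbf g$ has the law of $\|\mathbf g\|\mathbf h$. Therefore
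$$\mathbb Ee^{\|\mathbf G\|^2/8}\le\mathbb Ee^{\|\mathbf G^T\mathbf g\|/2}=\mathbb Ee^{\|\mathbf g\|\|\mathbf h\|/2}\le\mathbb Ee^{(\|\mathbf g\|^2+\|\mathbf h\|^2)/4}=2^{(n+d)/2}.$$
Markov's inequality finishes the proof. ∎

### A.3. Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Put $\eta=\sqrt{\lambda_{\max}(n+d)}$, and let $\bar\ell$ be the average of the labels. By Chebyshev's inequality and Lemma 3.4, the event
$$A=\big\{|\bar\ell|\le1/5,\ \|\mathbf E\|\le2\eta\big\}$$
has probability tending to one. On $A$, for large $n$,
$$\|\mathbf J\boldsymbol\ell\|^2\|\boldsymbol\mu\|^2=(1-\bar\ell^{\,2})\,n\|\boldsymbol\mu\|^2\ge\tfrac{24}{25}\cdot150\,\eta^2=(12\eta)^2.$$
Lemma 3.3 and the bound $\kappa\ge1/20$ then give
$$CI_2(\mathbf Y)\le\Big(\frac{2}{12-2}\Big)^2=\frac1{25}\le\kappa-\frac1{100}.$$

Let $\Delta=N^{-1}\sum_j(T_j-\kappa)^2$, read as $\mathbb E(T_1-\kappa)^2$ if $N=\infty$. The second moment of $\nu$ about $\kappa$ is $\Delta$ in the percentile case and $(\bar T-\kappa)^2+s^2\le2\Delta$ in the fitted case. Markov's inequality for $\nu$ thus gives, on $A$,
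$$p\le\nu\big(\{t:|t-\kappa|\ge1/100\}\big)\le2\cdot10^4\,\Delta.$$
Finally, $\mathbb E\Delta=\mathbb E(T_1-\kappa)^2\to0$ by Theorem 3.1 and bounded convergence. Hence $p\to0$ in probability. ∎

*Proof of Corollary 3.6.* The quantity $1+d/n$ is $O(\log n)$ in case (a) and $O(d/n)$ in case (b). In both cases $\mathrm{SNR}/(1+d/n)\to\infty$, so Theorem 3.5 applies. ∎

### A.4. Proof of Theorem 3.2

*The percentile $p$-value.* In orthonormal bases of $\mathbf 1^\perp$ and of the range of $\boldsymbol\Sigma$, the matrix $\mathbf{JX}$ has a density. Its singular values are almost surely distinct, since the discriminant of the characteristic polynomial of its smaller Gram matrix is a nonzero polynomial in the entries. Thus $\mathbf Y$ is determined up to a sign, which we may choose by a fair coin.

Under $H_0$, $\mathbf{OX}$ has the law of $\mathbf X$ for every orthogonal $\mathbf O$ fixing $\mathbf 1$, and its embedding is $\pm\mathbf{OY}$. Hence $\mathbf Y/\|\mathbf Y\|$ is uniform on the unit sphere of $\mathbf 1^\perp$, as is $\mathbf{Jg}/\|\mathbf{Jg}\|$. Writing $T_0=CI_2(\mathbf Y)$, we conclude from (2) that $T_0,T_1,\dots,T_N$ are iid.

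Their common law has no atoms. Indeed, $T_1$ is a minimum over finitely many splits into two nonempty groups, and each split gives a ratio with the $\mathrm{Beta}((n-2)/2,1/2)$ law. So the rank of $T_0$ is uniform, which proves the claim for finite $N$. For $N=\infty$, use the probability integral transform.

*The fitted $p$-value.* Here the Gaussian fit must itself be justified. For this step alone we use two published results.

1. For standard Gaussian samples, $\sqrt n(T_1-\kappa)$ converges in distribution to $N(0,\tau^2)$ for some $\tau>0$. This is the asymptotic normality of the optimal two-group criterion (Hartigan 1978).
2. If $f$ is $L$-Lipschitz and $\mathbf u$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb P(|f(\mathbf u)-\mathbb Ef(\mathbf u)|\ge t)\le2e^{-cmt^2/L^2}$ for all $t\ge0$, with an absolute constant $c>0$ (Vershynin 2018, Theorem 5.1.4).

Put $\xi_j=\sqrt n(T_j-\kappa)$. The function $\operatorname{dist}(\cdot,\mathcal T)^2$ is 2-Lipschitz on the unit sphere of $\mathbf 1^\perp$. By the second result, the fourth moment of $\xi_1-\mathbb E\xi_1$ is therefore bounded in $n$. By the first, $\xi_1$ is tight, so $\mathbb E\xi_1$ and hence $\mathbb E\xi_1^4$ are bounded too. Uniform integrability gives $\mathbb E\xi_1\to0$ and $\mathbb E\xi_1^2\to\tau^2$.

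As $n,N\to\infty$, Chebyshev's inequality for the averages of $\xi_j$ and $\xi_j^2$ now yields $\sqrt n(\bar T-\kappa)\to0$ and $ns^2\to\tau^2$ in probability. By Slutsky's theorem, $(T_0-\bar T)/s$ converges in distribution to $N(0,1)$. With $\Phi$ the standard Gaussian distribution function, $p=\Phi((T_0-\bar T)/s)$ therefore converges in distribution to $U[0,1]$. ∎
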